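# Distributed Unknown Input Observers under Sampling: Loss of Solvability and Oversampling Thresholds for Nonresonant Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric distributed unknown input observers (DUIOs) of Zhao, Yang, Parisini and Chen can be designed when certain subspaces, one per sensor node, intersect trivially. We study what zero-order-hold sampling does to this condition. If every node is left-invertible, the continuous-time condition survives sufficiently fast sampling. Otherwise it can be lost for every sampling period. Our main result concerns nonresonant state matrices, which form an open dense set, and allows arbitrary input and output matrices. For a node with $m$ unknown inputs, we construct subspaces $\mathscr E_0\supseteq\mathscr E_1\supseteq\cdots$ that do not depend on the period. Outside a discrete set of periods, the subspace that the node cannot estimate from $\nu$ samples per period lies between $\mathscr E_\nu$ and $\mathscr E_{\nu-1}$. These bounds coincide for all but at most $\sqrt{2m}$ values of $\nu$. For such plants and periods, this determines, to within one, the least oversampling factor that makes the design solvable. In particular, $m+1$ samples per period preserve continuous-time solvability in any state dimension, whereas $m-1$ may not.

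## I. Introduction

In a networked control system, the inputs unknown to one sensor are often commands issued by other digital devices. These commands are held between updates, while the plant evolves continuously. An observer for such a system works with a sampled model, whose structure may differ from that of the plant.

Consider a plant seen by node $i\in\mathbf N=\{1,\dots,N\}$ as

$$\dot x=Ax+B_iu_i+\bar B_i\bar u_i,\qquad y_i=C_ix,\tag{1}$$

where $x\in\mathbb R^n$. The node knows $u_i$ but not $\bar u_i\in\mathbb R^{m_i}$. Zhao, Yang, Parisini and Chen [1] attach to it the smallest conditioned invariant subspace $\mathscr W^*_{g,i}$ that contains $\operatorname{Im}\bar B_i$ and admits stable quotient dynamics. Their continuous-time design requires

$$\bigcap_{i}\mathscr W^*_{g,i}=0.\tag{2}$$

Their discrete-time design, which fuses the outputs of local filters by averaging, requires

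$$\bigcap_{i}\big(\mathscr W^*_{g,i}\cap\operatorname{Ker}C_i\big)=0.\tag{3}$$

We call $\mathscr W^*_{g,i}\cap\operatorname{Ker}C_i$ the *blind subspace* of node $i$.

For fixed matrices, (3) is weaker than (2). On this ground, [1] discretizes its microgrid example and applies the discrete-time design. Discretization, however, changes the matrices. *If a plant satisfies (2), does its sampled model satisfy (3)? If not, how many measurements per hold period does the network need?*

### A. Brief Survey of Related Works

Early DUIOs impose $\operatorname{rank}C_i\bar B_i=\operatorname{rank}\bar B_i$ at every node [2]–[4]. The designs in [1], [5] replace this by joint conditions. None of these works relates the conditions in the two time domains.

The classical theory of sampled zeros describes their limits under fast sampling [6], [7]. Grizzle and Shor [8] study zeros at infinity and show that sampling can destroy disturbance decouplability. Kim et al. [9] use surplus inputs to build attacks that vanish at the sampling instants. The same mechanism underlies our first example.

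Extra samples are known to help. Hagiwara and Araki [10] use them to realize state feedback, and Mita et al. [11] avoid unstable sampling zeros with a second sample per period. Two results are closest to ours.

- Naghnaeian, Hirzallah and Voulgaris [12] show that, with $\nu$ samples per period, $z=1$ is the only possible unstable zero once $\nu-1$ reaches the observability index. They need no nonresonance, but for a fixed number of outputs their factor grows linearly with $n$.
- Zamani, Bottegal and Anderson [13] prove that tall multirate systems have no finite nonzero zeros when all system matrices are generic. This does not cover prescribed input and output matrices.

Our tools come from combinatorial matrix theory. We use Rado's theorem [14] and the idea of the principal partition of a submodular function. For one sample per period, the underlying algebra is close to Murota's theory of mixed matrices [15].

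### B. Main Contributions and Paper Organization

1. For arbitrary $A$, condition (2) survives fast sampling if all nodes are left-invertible (Theorem 1). A three-state example shows that otherwise it can be lost for every period.
2. For nonresonant $A$, arbitrary $(\bar B_i,C_i)$ and almost every period, the sampled blind subspaces interlace with an explicit chain that is independent of the period (Theorem 2). This gives an exact formula for all but at most $\sqrt{2m_i}$ oversampling factors. The formula also holds at the remaining factors when they pass a finite test.
3. Under the same assumptions, we find the least oversampling factor of the network to within one (Corollary 1). We also replace the factor in [12] by one that is within one of optimal and never exceeds $m_i+1$ (Corollary 3).

Section II states the problem, and Section III develops the subspace decomposition. Section IV proves the main results. Section V gives examples, and Section VI concludes.

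## II. Preliminaries and Problem Formulation

### A. Notations

The state space is $\mathscr X$, and spaces are complexified when needed. "Invariant" means $A$-invariant, and $\langle A|\mathscr U\rangle$ is the smallest invariant subspace containing $\mathscr U$. The good region $\mathbb C_g$ is the open left half-plane in continuous time and the open unit disc in discrete time.

A statement holds for *almost every* $h>0$ if it has finitely many exceptions in each bounded interval. It then holds for all sufficiently small $h$.

When treating one node we drop the index $i$. We write $\mathscr B=\operatorname{Im}\bar B$ and assume, without loss of generality, that $\bar B$ has full column rank $m$. The node is *left-invertible* if $C(sI-A)^{-1}\bar B$ has normal rank $m$.

### B. Problem Setup

All inputs are constant on each interval $[kh,(k+1)h)$. A node reads its output at the offsets $\tau_l=lh/\nu$, where the integer $\nu\ge1$ is its *oversampling factor*. Put $\Phi_\tau=e^{A\tau}$ and $\Gamma_\tau=\int_0^\tau e^{As}ds\,\bar B$. Storing the $\nu-1$ intermediate samples in the state gives the discrete-time triple

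$$\hat A=\begin{bmatrix}\Phi_h&0\\ \operatorname{col}_{l=1}^{\nu-1}(C\Phi_{\tau_l})&0\end{bmatrix},\quad \hat B=\begin{bmatrix}\Gamma_h\\ \operatorname{col}_{l=1}^{\nu-1}(C\Gamma_{\tau_l})\end{bmatrix},\quad \hat C=\begin{bmatrix}C&0\\0&I\end{bmatrix}.\tag{4}$$

Since $\operatorname{Ker}\hat C=\operatorname{Ker}C\times0$, the blind subspace of (4) is a subspace of $\mathscr X$. We denote it by $\mathscr N(h,\nu)$, and its continuous-time counterpart by $\mathscr N^c$.

Applied to (4), the local filter of [1] and the current samples recover $x(kh)$ modulo $\mathscr N(h,\nu)$ asymptotically. The fusion step of [1] or [5] can therefore be designed exactly when

$$\bigcap_i\mathscr N_i(h,\nu_i)=0.\tag{5}$$

When all $\nu_i=1$, this is (3) for the exactly discretized plant. Our problem is to decide (5). Throughout, solvability refers to this design.

The main theorem uses the following assumption on the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$. For a network, take $\nu=\max_i\nu_i$.

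**Assumption 1 (Nonresonance).** $\sum_jk_j\lambda_j\ne0$ for every nonzero $k\in\mathbb Z^n$ with $\max_j|k_j|\le2n\nu$.

**Remark 1.** The product of these finitely many sums is a nonzero homogeneous polynomial in the entries of $A$. Hence the assumption holds on an open dense set. For any $A$, it also holds for almost every $A+\operatorname{diag}(d)$, because the top-degree part in $d$ is $\prod_k k^\top d$. Sparse interconnections are therefore allowed. Integrators, undamped oscillators and repeated eigenvalues are excluded.

## III. Geometric Approach Based on Subspace Decomposition

### A. Basic Elements

For any triple $(C,A,\bar B)$, the subspace $\mathscr W_g^*$ is the smallest real $\mathscr W\supseteq\mathscr B$ that is invariant under some $A+LC$ with induced spectrum on $\mathscr X/\mathscr W$ in $\mathbb C_g$. By [16, Ch. 5], such an $L$ exists if and only if $A(\mathscr W\cap\operatorname{Ker}C)\subseteq\mathscr W$ and

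$$\mu\notin\mathbb C_g,\quad Cx=0,\quad(\mu I-A)x\in\mathscr W\quad\Longrightarrow\quad x\in\mathscr W.\tag{6}$$

Call $\mathscr V\subseteq\operatorname{Ker}C$ *concealed* if $\mathscr V\subseteq(zI-A)\mathscr V+\mathscr B$ for every $z\in\mathbb C_g$.

**Lemma 1.** The blind subspace is the largest concealed subspace.

*Proof.* Write $\mathscr W=\mathscr W_g^*$ and $\mathscr N=\mathscr W\cap\operatorname{Ker}C$. Let $P$ be the projection modulo $\mathscr W$, and let $\bar A$ be an induced map with good spectrum. Then $PA=\bar AP$ on $\operatorname{Ker}C$.

If $\mathscr V$ is concealed, then $P\mathscr V\subseteq(zI-\bar A)P\mathscr V$ for every good $z$. Equality follows by dimension. Thus $P\mathscr V$ is $\bar A$-invariant and carries no good eigenvalue, so $P\mathscr V=0$.

Conversely, $(zI-A)\mathscr N+\mathscr B\subseteq\mathscr W$. Suppose this inclusion is strict for some good $z$. Choose a functional $\ell$ that vanishes on the left side but not on $\mathscr W$. On $\mathscr N$ we have $\ell A=z\ell$ and $\bar\ell A=\bar z\bar\ell$. Hence the real subspace $\mathscr W\cap\operatorname{Ker}\ell\cap\operatorname{Ker}\bar\ell$ contains $\mathscr B$, is conditioned invariant and satisfies (6). This contradicts minimality, so $\mathscr N$ is concealed. ∎

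For the sampled node, define the space of transitions with zero samples,

$$\mathscr R=\{(x,\Phi_hx+\Gamma_hu):\ C(\Phi_{\tau_l}x+\Gamma_{\tau_l}u)=0,\ l=0,\dots,\nu\}.$$

By Lemma 1, $\mathscr N(h,\nu)$ is the largest $\mathscr V\subseteq\operatorname{Ker}C$ such that

$$\text{for all }v\in\mathscr V\text{ and }|z|<1,\text{ some }x\in\mathscr V\text{ has }(x,zx-v)\in\mathscr R.\tag{7}$$

In particular, $\mathscr N(h,\nu)\subseteq\mathscr N(h,1)$. Also, $v$ is blind if $(0,v)\in\mathscr R$, or if $(v,\zeta v)\in\mathscr R$ for some $|\zeta|\ge1$.

### B. Subspace Decomposition

Assumption 1 is in force for the rest of Section III. The eigenvalues are then distinct and nonzero, and the invariant subspaces are spanned by subsets of an eigenbasis $e_1,\dots,e_n$. Let

$$\mathscr D=A^{-1}\mathscr B$$

be the space of equilibria under constant unknown inputs. For invariant $\mathscr J$ and an integer $\nu\ge0$, define

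$$f_\nu(\mathscr J)=\nu\dim C\mathscr J-\dim(\mathscr B\cap\mathscr J).\tag{8}$$

This compares the measurements that $\mathscr J$ generates per period with the unknown inputs acting inside $\mathscr J$. Note that $\dim(\mathscr B\cap\mathscr J)=\dim(\mathscr D\cap\mathscr J)$.

The dimension formula for sums and intersections gives

$$f_\nu(\mathscr J+\mathscr J')+f_\nu(\mathscr J\cap\mathscr J')\le f_\nu(\mathscr J)+f_\nu(\mathscr J').$$

Hence $f_\nu$ has a smallest minimizer $\mathscr X_\nu^-$ and a largest minimizer $\mathscr X_\nu^+$. Both are real, by uniqueness. Set

$$\mathscr J^\circ=\langle A|\mathscr B\cap\mathscr J\rangle+\operatorname{span}\{e_j:\operatorname{Re}\lambda_j\ge0,\ Ce_j\in C\mathscr J\},$$

$$\mathscr E_\nu=\operatorname{Ker}C\cap\big((\mathscr X_\nu^-)^\circ+\mathscr D\big).\tag{9}$$

These subspaces do not involve $h$. Moreover, $\mathscr J^\circ$ depends only on $\mathscr B\cap\mathscr J$ and $C\mathscr J$, and it grows with them.

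**Lemma 2.** We have $\mathscr X_\nu^-=\langle A|\mathscr B\cap\mathscr X_\nu^-\rangle$ and $\mathscr E_\nu\subseteq\mathscr E_{\nu-1}$. The integers $\nu\ge1$ with $\mathscr E_\nu\ne\mathscr E_{\nu-1}$ sum to at most $m$, so there are at most $\sqrt{2m}$ of them.

*Proof.* Replacing $\mathscr J$ by $\langle A|\mathscr B\cap\mathscr J\rangle$ does not increase $f_\nu$, which proves the first claim.

Let $\mathscr I=\mathscr X_\nu^-\cap\mathscr X_{\nu-1}^-$. Submodularity gives $f_{\nu-1}(\mathscr I)\le f_{\nu-1}(\mathscr X_\nu^-)$, and hence $f_\nu(\mathscr I)\le f_\nu(\mathscr X_\nu^-)$. Therefore $\mathscr X_\nu^-\subseteq\mathscr X_{\nu-1}^-$.

If this inclusion is strict, let $b$ and $c$ be the drops in $\dim(\mathscr B\cap\mathscr J)$ and $\dim C\mathscr J$. The two minimality properties give $(\nu-1)c<b\le\nu c$. Thus $c\ge1$ and $b\ge\nu$. The drops $b$ sum to at most $m$. ∎

The *quotient node* by an invariant $\mathscr K$ has states taken modulo $\mathscr K$ and outputs taken modulo $C\mathscr K$. Its function (8) is $\mathscr J/\mathscr K\mapsto f_\nu(\mathscr J)-f_\nu(\mathscr K)$.

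**Definition 1.** Fix $\nu\ge1$. A node is *tall* if $f_\nu(\mathscr J)>0$ for every invariant $\mathscr J\ne0$. It is *ramp-free* if every invariant $\mathscr J$ satisfies

$$\dim(\mathscr J\cap\mathscr D\cap\operatorname{Ker}C)+\dim(C\mathscr J\cap C\mathscr D)\le\nu\dim C\mathscr J.\tag{10}$$

The factor $\nu$ is *regular* if $C\mathscr X_\nu^-=C\mathscr X_\nu^+$ and the quotient by $\mathscr X_\nu^+$ is ramp-free.

**Remark 2.** The quotient by $\mathscr X_\nu^+$ is always tall. A tall node satisfies (10) whenever $\dim C\mathscr J=1$, and the left side of (10) never exceeds $m$. So a tall node is ramp-free if it has one output or if $m\le2\nu$.

### C. Zeros of the Sampled Node

We first prove two algebraic lemmas. Let $\gamma_1,\dots,\gamma_k$ be polynomial maps from $\mathbb C$ to a finite-dimensional complex vector space. For $J\subseteq K=\{1,\dots,k\}$, let $\mathscr S_J$ be the span of the images of $\gamma_j$, $j\in J$. Let $G(q)$ be the matrix with columns $\gamma_j(q_j)$, where $q\in\mathbb C^k$.

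**Lemma 3.**

(a) $\max_q\operatorname{rank}G(q)=\min_J(\dim\mathscr S_J+k-|J|)$.

(b) Suppose $\dim\mathscr S_K-\dim\mathscr S_J<k-|J|$ for all $J\ne K$. Then the set of $q$ with $\operatorname{Im}G(q)\ne\mathscr S_K$ has codimension at least two.

(c) Suppose $\dim\mathscr S_J>|J|$ for all $J\ne\varnothing$. If the columns are dependent throughout an irreducible algebraic hypersurface $H$, then some set of at most two columns is dependent throughout $H$.

*Proof.* (a) The defect form of Rado's theorem [14], [15] says that the right side is the largest rank of a family $s_j\in\mathscr S_{\{j\}}$, $j\in K$. A minor is multilinear in its columns. It therefore vanishes on the product of the curves only if it vanishes on the product of their spans.

(b) At such a $q$, some nonzero functional $\ell$ on $\mathscr S_K$ annihilates every column. Let $J=\{j:\ell\mathscr S_{\{j\}}=0\}$, so that $J\ne K$. For fixed $J$, the line of $\ell$ ranges over a set of dimension at most $k-|J|-2$. Given $\ell$, each $q_j$ with $j\notin J$ has finitely many possible values. Adding the $|J|$ free coordinates gives dimension at most $k-2$.

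(c) We adapt the tangent argument behind the classical trisecant lemma. Choose a minimal set $J$ of columns dependent throughout $H$, and suppose $r=|J|\ge3$. Write $H=\{g=0\}$ with $g$ irreducible, and let $T$ index the variables occurring in $g$. By (a), the columns in $J$ have an $r\times r$ minor that is not identically zero. Since $g$ divides it, $T\subseteq J$.

Work on a small connected open piece of $H$ where $\partial_tg\ne0$ for all $t\in T$ and any $r-1$ of these columns are independent. There they span a space $\mathscr L$ of dimension $r-1$, and $\sum_{j\in J}a_j\gamma_j=0$ with holomorphic, nowhere vanishing $a_j$. The tangent spaces of $H$ are spanned by the fields

$$\partial_j\quad(j\notin T),\qquad(\partial_tg)\,\partial_s-(\partial_sg)\,\partial_t\quad(s,t\in T).$$

Differentiate the relation along these fields. This shows that $\gamma_j'\in\mathscr L$ for $j\in J\setminus T$, and that $\mathscr L'=\mathscr L+\mathbb C\gamma_t'$ is the same for all $t\in T$. Shrink the piece so that $\dim\mathscr L'$ is constant. We use the fact that a family of subspaces of constant dimension is constant along a field if it contains the derivatives of its generators along that field.

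Suppose $|T|\ge3$. Each displayed field fixes some $q_t$ with $t\in T$, so it preserves $\mathscr L'=\mathscr L+\mathbb C\gamma_t'$. Thus $\mathscr L'$ is constant. No coordinate is constant on the piece, so $\mathscr S_J\subseteq\mathscr L'$. This contradicts $\dim\mathscr S_J>r$.

Suppose $|T|\le2$. Then $\mathscr L$ is constant along the variables in $J\setminus T$, so it contains $\mathscr S_{J\setminus T}$. The latter has dimension at least $r-|T|+1$. Hence $|T|=2$ and $\mathscr L=\mathscr S_{J\setminus T}$ is constant. Again no coordinate is constant, and $\mathscr S_J\subseteq\mathscr L$ is a contradiction. ∎

Sampling supplies only the curve $q(h)=(e^{\lambda_jh/\nu})_{j=1}^n$. The next lemma transfers generic statements to this curve. Let $\Omega\subset\mathbb C^n$ be the set where the coordinates are distinct and different from $1$.

**Lemma 4.** Let $G(q,z)$ have columns indexed by a subset of $\{1,\dots,n\}$. Suppose column $j$ is a polynomial in $(q_j,z)$ of degree at most $\nu$ in $q_j$ and at most one in $z$.

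(a) For fixed $z$ and almost every $h$, $\operatorname{rank}G(q(h),z)=\max_q\operatorname{rank}G(q,z)$.

(b) Suppose that for each $z\ne1$ the set $\{q\in\Omega:\operatorname{rank}G(q,z)<r\}$ has codimension at least two. Then, for almost every $h$, $\operatorname{rank}G(q(h),z)\ge r$ for all $z\ne1$ simultaneously.

*Proof.* Let $R\ne0$ be a polynomial of degree at most $2n\nu$ in each $q_j$. By Assumption 1, $R(q(h))$ is a nontrivial combination of exponentials with distinct exponents. It is thus a nonzero entire function, so it is nonzero for almost every $h$. Taking $R$ to be a minor proves (a).

For (b), the rank-deficient pairs in $\Omega\times(\mathbb C\setminus\{1\})$ form a constructible set of dimension at most $n-1$. Their $q$-coordinates therefore lie in a hypersurface. Divide all $r\times r$ minors by their largest common power of $z-1$, and let $\delta\le n$ be the largest remaining degree in $z$.

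At a generic $q^0$, these polynomials have no common root in $z$, and one of them, $\mu$, has degree $\delta$. Some constant linear combination $\mu'$ of them is coprime to $\mu$ at $q^0$. Let $R$ be the Sylvester determinant of $\mu$ and $\mu'$, both taken with formal degree $\delta$ in $z$. If $\delta=0$, put $R=\mu$.

Then $R(q^0)\ne0$, and $R$ has degree at most $2n\nu$ in each $q_j$. Wherever $R\ne0$, the original minors have no common root other than $1$. ∎

We now return to the node. Put $Q=e^{Ah/\nu}$, and let $\Pi$ be the projection modulo $\mathscr D$. Write a constant unknown input as $\bar Bu=Aw$ with $w\in\mathscr D$, and set $\xi=x+w$. The state at time $\tau_l$ is then $Q^l\xi-w$. Define

$$M(z)\xi=\Big(\big(CQ^l(Q-I)\xi\big)_{l=0}^{\nu-1},\ \Pi(zI-Q^\nu)\xi\Big),$$

and let $M(\infty)$ have last component $\Pi\xi$. The first $\nu$ components are the differences of consecutive samples.

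For finite $z\ne1$ and $v\in\operatorname{Ker}C$, we have $(x,zx-v)\in\mathscr R$ if and only if $x=\xi-w$, with $w\in\mathscr D$ and

$$M(z)\xi=(0,\Pi v),\qquad v=(zI-Q^\nu)\xi-(z-1)w.\tag{11}$$

Indeed, (11) says that the final state is $zx-v$ and that all samples equal some $y$. Then $(z-1)y=Cv=0$, so $y=0$. Likewise, $(0,v)\in\mathscr R$ if and only if $v=(Q^\nu-I)\xi$ with $M(\infty)\xi=0$.

The column $M(z)e_j$ depends only on $q_j$ and $z$, through the polynomials

$$(q_j-1)q_j^l\quad(0\le l<\nu),\qquad z-q_j^\nu,$$

where the last is replaced by $1$ at infinity. For $z\ne1$ these are linearly independent, since the first $\nu$ are independent and vanish at $q_j=1$, while the last does not vanish there. So, as the $q_j$ vary, the columns belonging to an invariant $\mathscr J$ span

$$\mathscr S(\mathscr J)=(C\mathscr J)^\nu\times\Pi\mathscr J,\qquad\dim\mathscr S(\mathscr J)=\dim\mathscr J+f_\nu(\mathscr J).\tag{12}$$

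**Lemma 5.** The following hold for almost every $h$.

(a) $M(z)\mathscr X_\nu^-=\mathscr S(\mathscr X_\nu^-)$ for every finite $z\ne1$.

(b) If the quotient by $\mathscr K$ is tall, then $M(z)\xi\in\mathscr S(\mathscr K)$ implies $\xi\in\mathscr K$, for every $z\ne1$ including $\infty$.

*Proof.* (a) Every proper invariant subspace of $\mathscr X_\nu^-$ has a strictly larger value of $f_\nu$. By (12), this is the hypothesis of Lemma 3(b). Now apply Lemma 4(b).

(b) Modulo $\mathscr K$ and $\mathscr S(\mathscr K)$, the matrix $M$ is that of the quotient node. We may therefore assume $\mathscr K=0$. By (12), the hypothesis of Lemma 3(c) holds for each $z\ne1$, and by Lemma 3(a) the columns are generically independent. Tallness gives $Ce_j\ne0$, so no column vanishes on $\Omega$.

Suppose columns $j$ and $k$ are proportional at a point of $\Omega$. If $\nu\ge2$, their first two components force $q_j=q_k$, which is impossible. If $\nu=1$, each column traces pairwise distinct lines in a plane, and by (12) the two planes differ. Proportionality then occurs for at most one pair $(q_j,q_k)$.

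By Lemma 3(c), the dependence locus in $\Omega$ thus has codimension at least two. Apply Lemma 4(b) for finite $z$, and Lemma 4(a) to $M(\infty)$. ∎

## IV. Distributed Unknown Input Observers under Sampling

### A. Fast Sampling of Left-Invertible Nodes

The first theorem does not need Assumption 1.

**Theorem 1.** Suppose every node is left-invertible and $\bigcap_i\mathscr N_i^c=0$, as is the case under (2). Then there is $h_0>0$ such that (5) holds for all $h<h_0$ and all factors $\nu_i$.

*Proof.* It suffices to take $\nu_i=1$. Fix a node and a sequence $h_k\to0$ along which orthonormal bases $V_k$ of $\mathscr N(h_k,1)$ converge to $V$. We show that $\operatorname{Im}V\subseteq\mathscr N^c$.

Put $A_k=(\Phi_{h_k}-I)/h_k$ and $\bar B_k=\Gamma_{h_k}/h_k$, which tend to $A$ and $\bar B$. By Lemma 1, for every $s$ in the disc $|1+h_ks|<1$ there are matrices with

$$(sI-A_k)V_kT_k(s)-\bar B_kU_k(s)=V_k.\tag{13}$$

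These discs exhaust the open left half-plane. By left-invertibility, there is $s_0<0$ at which $\left[\begin{smallmatrix}s_0I-A&-\bar B\\C&0\end{smallmatrix}\right]$ is injective. For large $k$, the solution of (13) at $s_0$ is therefore unique, and it converges to some $(T,U)$.

Comparing (13) at $s$ and $s_0$ and using this injectivity gives $T_k(s)=T_k(s_0)\big(I-(s-s_0)T_k(s)\big)$. Hence

$$\big(I+(s-s_0)T_k(s_0)\big)\big(I-(s-s_0)T_k(s)\big)=I.$$

By Hurwitz's theorem, $\det(I+(s-s_0)T)$, which equals $1$ at $s_0$, has no zero with $\operatorname{Re}s<0$. The limit of (13) at $s_0$ yields

$$(sI-A)VT-\bar BU=V\big(I+(s-s_0)T\big).$$

So $\operatorname{Im}V$ is concealed in continuous time, as claimed.

If (5) failed along a sequence $h_k\to0$, we could choose unit vectors in the intersections. After passing to a subsequence, their limit would lie in every $\mathscr N_i^c$, a contradiction. ∎

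### B. Oversampling of Arbitrary Nodes

**Theorem 2.** Let $\nu\ge1$, let $A$ satisfy Assumption 1, and let $(\bar B,C)$ be arbitrary. For almost every $h$,

$$\mathscr E_\nu\subseteq\mathscr N(h,\nu)\subseteq\mathscr E_{\nu-1}.\tag{14}$$

If $\nu$ is regular, then $\mathscr N(h,\nu)=\mathscr E_\nu$ for almost every $h$.

*Proof.* Write $\mathscr N=\mathscr N(h,\nu)$.

*Step 1: the lower bound.* Let $\mathscr J=(\mathscr X_\nu^-)^\circ$ and $|z|<1$. By Lemma 2, $\mathscr J$ is obtained from $\mathscr X_\nu^-$ by adding eigenvectors with $|q_j^\nu|\ge1$ and $Ce_j\in C\mathscr X_\nu^-$. Modulo $\mathscr S(\mathscr X_\nu^-)$, the column of such an eigenvector is $(0,(z-q_j^\nu)\Pi e_j)$, and $z\ne q_j^\nu$. Lemma 5(a) therefore gives $M(z)\mathscr J=\mathscr S(\mathscr J)$.

For $v\in\mathscr E_\nu$ we have $(0,\Pi v)\in\mathscr S(\mathscr J)$. So (11) has a solution with $\xi\in\mathscr J$ and $w\in\mathscr D$. The resulting $x=\xi-w$ lies in $\mathscr E_\nu$. By (7), $\mathscr E_\nu\subseteq\mathscr N$.

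*Step 2: if the quotient by $\mathscr K$ is tall and ramp-free, then $\mathscr N\subseteq\mathscr K+\mathscr D$.* Throughout this step we work in the quotient node. We first show that, for almost every $h$,

$$(x,x^+)\in\mathscr R,\quad x^+-x\in\mathscr D\quad\Longrightarrow\quad x^+=x\in\mathscr D.\tag{15}$$

For such a transition, $M(1)\xi=0$ and $C\xi=Cw\in C\mathscr D$. Let $C'$ denote $C$ taken modulo $C\mathscr D$. It suffices to prove that $\operatorname{col}(M(1),C')$ is injective, because $\xi=0$ gives $x^+=x=-w$.

We have $1-q_j^\nu=-\sum_{l<\nu}(q_j-1)q_j^l$. Hence, as the $q_j$ vary, the columns of this matrix belonging to $\mathscr J$ span

$$\Big\{\Big(Cx_0,\dots,Cx_{\nu-1},-\Pi\sum_lx_l,\ C'x'\Big):\ x_l,x'\in\mathscr J\Big\}.$$

Replacing the first component by the sum of the first $\nu$ shows that this space has dimension

$$\dim\mathscr J-\dim(\mathscr J\cap\mathscr D\cap\operatorname{Ker}C)+\nu\dim C\mathscr J-\dim(C\mathscr J\cap C\mathscr D).$$

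By (10), this is at least $\dim\mathscr J$. Lemmas 3(a) and 4(a) give injectivity, proving (15).

Let $\mathscr V$ be the image of $\mathscr N$ in the quotient. By (7) at $z=0$, there is a linear map $T:\mathscr V\to\mathscr V$ with $(Tv,v)\in\mathscr R$. Suppose $Tv=tv$ with $t\ne1$. The corresponding $\xi$ lies in $\operatorname{Ker}M(1/t)$, where $1/0=\infty$. Lemma 5(b) gives $\xi=0$, so $tv=v$ and $v=0$. Thus $T-I$ is nilpotent.

By (15), $\operatorname{Ker}(T-I)\subseteq\mathscr D$. If $(T-I)^2v=0$, then $v-Tv\in\mathscr D$, and (15) gives $Tv=v$. Hence $T=I$ and $\mathscr V\subseteq\mathscr D$, as required.

*Step 3: for the same $\mathscr K$, $\mathscr N\subseteq\mathscr K^\circ+\mathscr D$.* We return to the original node. Write $v\in\mathscr N$ as $\xi'+w'$ with $\xi'\in\mathscr K$ and $w'\in\mathscr D$. Let $e_j$ belong to $\mathscr K$ but not to $\mathscr K^\circ$, so that $\operatorname{Re}\lambda_j<0$. Since $\mathscr D\cap\mathscr K\subseteq\mathscr K^\circ$, the $j$th coordinate of $\xi'$ does not depend on the decomposition.

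Apply (7) and (11) at $z=q_j^\nu$. Since $(0,\Pi v)\in\mathscr S(\mathscr K)$, Lemma 5(b) gives $\xi\in\mathscr K$. Then (11) is a decomposition with $\xi'=(zI-Q^\nu)\xi$, whose $j$th coordinate is zero. This holds for every such $j$, so $\xi'\in\mathscr K^\circ$.

*Step 4: the choice of $\mathscr K$.* Take $\mathscr K=\operatorname{span}\{e_j:Ce_j\in C\mathscr X_{\nu-1}^-\}$. It contains $\mathscr X_{\nu-1}^-$ and has the same image under $C$. It therefore minimizes $f_{\nu-1}$ and has the same intersection with $\mathscr B$. In particular, $\mathscr K^\circ=(\mathscr X_{\nu-1}^-)^\circ$.

In the quotient by $\mathscr K$, every invariant $\mathscr J\ne0$ satisfies

$$C\mathscr J\ne0,\qquad\dim(\mathscr D\cap\mathscr J)\le(\nu-1)\dim C\mathscr J.$$

So this quotient is tall and ramp-free, and Step 3 gives $\mathscr N\subseteq\mathscr E_{\nu-1}$.

If $\nu$ is regular, take $\mathscr K=\mathscr X_\nu^+$ instead. The two minimizers $\mathscr X_\nu^\pm$ have the same image under $C$, and hence the same intersection with $\mathscr B$. Step 3 then gives $\mathscr N\subseteq\mathscr E_\nu$. ∎

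Write $\mathscr E_{i,\nu}$ for the chain of node $i$.

**Corollary 1 (Existence of the design).** Under Assumption 1, for almost every $h$,

$$\bigcap_i\mathscr E_{i,\nu_i-1}=0\quad\Longrightarrow\quad(5)\quad\Longrightarrow\quad\bigcap_i\mathscr E_{i,\nu_i}=0.$$

The last condition is equivalent to (5) if each $\nu_i$ is regular or satisfies $\mathscr E_{i,\nu_i}=\mathscr E_{i,\nu_i-1}$.

For a common factor $\nu$, let $\nu_0=\inf\{k\ge0:\bigcap_i\mathscr E_{i,k}=0\}$. Then (5) fails if $\nu<\nu_0$ and holds if $\nu>\nu_0$. Either $\nu_0\le\max_im_i$ or $\nu_0=\infty$.

*Proof.* Intersect the conclusions of Theorem 2 over the nodes. By Lemma 2, the chain of node $i$ is nonincreasing, and it is constant from index $m_i$ on. ∎

**Corollary 2 (Recovery of the continuous-time condition).** Let Assumption 1 hold. Suppose each node either has $\nu_i\ge m_i+1$, or is left-invertible and has $\nu_i\ge2$. Then, for almost every $h$, $\mathscr N_i(h,\nu_i)\subseteq\mathscr N_i^c$, so (2) implies (5). If moreover every $C_iA^{-1}\bar B_i$ is injective, then (5) is equivalent to detectability of $(\operatorname{col}_iC_i,A)$.

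*Proof.* In both cases $f_{\nu-1}(\mathscr J)\ge0=f_{\nu-1}(0)$ whenever $C\mathscr J\ne0$. Hence $C\mathscr X_{\nu-1}^-=0$. With $\mathscr U$ the undetectable subspace of $(C,A)$, we obtain

$$\mathscr E_{\nu-1}=\mathscr X_{\nu-1}^-+\mathscr U+(\mathscr D\cap\operatorname{Ker}C).$$

Each summand is concealed in continuous time. For the first, use Lemma 2 and the Hautus controllability test. On the second, $sI-A$ is invertible for $\operatorname{Re}s<0$. For $v$ in the third, $(sI-A)v/s\in v+\mathscr B$.

If $CA^{-1}\bar B$ is injective, the first and third summands vanish. Then $\mathscr E_\nu=\mathscr E_{\nu-1}=\mathscr U$, which gives the last claim. ∎

In that last case two samples per period suffice, and relative degrees and unstable transmission zeros play no role. This is a network counterpart of the two-sample effect in [11].

**Corollary 3 (Rank and zeros).** Let Assumption 1 hold. For almost every $h$, both $\operatorname{rank}\hat C\hat B$ and the normal rank of the transfer matrix of (4) equal $m+\min f_\nu$.

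Suppose also that $(C,A)$ is observable, and let

$$\nu^*=\max_{\mathscr J\ne0\text{ invariant}}\frac{\dim(\mathscr B\cap\mathscr J)}{\dim C\mathscr J}\le m.$$

If $\nu<\nu^*$, then (4) is not left-invertible for any $h$. If $\nu>\nu^*$, then for almost every $h$ it is left-invertible and has no invariant zero other than possibly $z=1$.

*Proof.* Inputs in $\mathscr B\cap\mathscr J$ produce samples in $C\mathscr J$. So for every $h$ the normal rank is at most $m+f_\nu(\mathscr J)$. It is also at least $\operatorname{rank}\hat C\hat B=m-\dim\operatorname{Ker}M(\infty)$. By (12) and Lemmas 3(a) and 4(a), $\operatorname{rank}M(\infty)=n+\min f_\nu$ for almost every $h$.

If $\nu>\nu^*$, the node is tall. For $z\ne1$, Lemma 5(b) and (11) with $v=0$ give $\xi=w=0$, so $z$ is not a zero. ∎

## V. Examples

### A. Solvability Lost for Every Period

Consider a cascade of $m+1$ tanks, $m\ge2$, with distinct $\lambda_j<0$:

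$$\dot x_j=\lambda_jx_j+x_{j-1}+\omega_j,\qquad j=1,\dots,m+1,\qquad x_0=0.$$

Node 1 measures $x_m$ and knows only the input $\omega_{m+1}$. Node 2 measures $x_1$ and knows $\omega_1,\dots,\omega_m$. In the standard basis $\epsilon_j$,

$$\mathscr W^*_{g,1}=\operatorname{span}\{\epsilon_1,\dots,\epsilon_m\},\qquad\mathscr W^*_{g,2}=\operatorname{span}\{\epsilon_{m+1}\},$$

so (2) holds. After sampling, $\epsilon_{m+1}$ is still blind at node 2, since $(0,\epsilon_{m+1})$ is a transition with zero samples.

Take $m=2$, $\nu_1=1$ and any $h>0$. The unseen equilibrium $\epsilon_1$ is blind at node 1. Starting from rest, choose a nonzero constant $(\omega_1,\omega_2)$ with $x_2(h)=0$. Then $x_2$ is a nonzero combination of $1,e^{\lambda_1t},e^{\lambda_2t}$. Such a function has at most two real zeros, so it has constant sign on $(0,h)$. Therefore

$$x_3(h)=\int_0^he^{\lambda_3(h-t)}x_2(t)\,dt\ne0.$$

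Both $x(h)$ and $\epsilon_1$ are blind at node 1, and hence so is $\epsilon_3$. Thus (5) fails for every $h$.

For general $m$, let Assumption 1 hold and take $\nu_1<m$. At node 1, $f_{\nu_1}(\mathscr X)=\nu_1-m<0$. The unobservable subspace $\operatorname{span}\{\epsilon_{m+1}\}$ meets $\mathscr B$ trivially, so every minimizer contains $\mathscr B$ and equals $\mathscr X$. Theorem 2 gives $\mathscr N_1(h,\nu_1)=\operatorname{Ker}C_1$, and (5) fails for almost every $h$. The factor $m_i+1$ in Corollary 2 therefore cannot be lowered to $m_i-1$.

The convention of [1] that a node has at least as many outputs as unknown inputs can be met by letting node 1 also measure some added decoupled stable states. The conclusions are unchanged.

### B. Solvability Gained

Take a minimal realization of $\frac{s-1}{\chi(s)}[1\ \ s]^\top$, where $\chi$ has degree four, its roots satisfy Assumption 1, and $\chi(1)\ne0$. This node has an unstable zero and $C\bar B=0$, so $\mathscr N^c\ne0$.

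On the other hand, $\mathscr X_1^\pm=0$ and $\mathscr D\cap\operatorname{Ker}C=0$, and $\nu=1$ is regular by Remark 2. Hence $\mathscr N(h,1)=0$ for almost every $h$. Once the input is held, this node alone can estimate the whole state.

### C. A Resonant Plant

Let

$$A=\operatorname{diag}(1,-1,2,-2),\qquad\bar B=[1\ 1\ 1\ 1]^\top,\qquad C=\begin{bmatrix}1&-1&0&0\\0&0&1&-1\end{bmatrix}.$$

Again $\nu=1$ is regular and $\mathscr E_1=0$. However, $x=-(I+\Phi_h)^{-1}\Gamma_h$ has entries $-\tanh(\lambda_jh/2)/\lambda_j$, which are even in $\lambda_j$. Thus $Cx=0$ and $(x,-x)\in\mathscr R$, so $\mathscr N(h,1)\ne0$ for every $h$. Assumption 1 therefore cannot be dropped from the equality in Theorem 2.

## VI. Concluding Remarks

Neither the continuous-time DUIO condition nor its sampled counterpart implies the other. Left-invertibility of the nodes carries the first to the second under fast sampling. For nonresonant plants and almost every period, the sampled condition is governed by a count of measurements against unknown inputs on invariant subspaces, together with unseen equilibria and unstable modes.

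Three matters remain open. At a nonregular factor where the chain drops, we have only the bounds (14), and the locations of the sampled zeros can matter. Theorem 2 does not cover resonant plants, which include the six-state example of [1]. Finally, the results concern noise-free solvability and do not bound the observer gains as $h\to0$.
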